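# DYNAMIC PROGRAMMING ACROSS LABELS: THE TIME COMPLEXITY OF HETEROGENEOUS MEAN-FIELD CONTROL WITH STRUCTURED KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the time needed to compute a globally $\varepsilon$-optimal discounted control, from a given initial law, for heterogeneous agents that interact through a kernel such as $e^{-|u-v|}$. Dynamics and rewards are Lipschitz, states and actions are finite or finite-dimensional, and single-agent transitions can be simulated. No convexity, monotonicity or contraction is assumed. A policy table over population laws can require $\exp(\Omega(\varepsilon^{-1/2}))$ entries in this class. We avoid the table by running dynamic programming across labels in place of time. For the exponential kernel without common noise, this takes time $\exp(O(\log^2(1/\varepsilon)))$. With non-trivial finite-valued common noise, it takes time $\exp(O(\varepsilon^{-\kappa}\log(1/\varepsilon)))$, where $\kappa$ is an explicit function of the discount and the noise law alone. Under the randomised Exponential Time Hypothesis, the first bound is optimal, and no exponent below $\kappa$ works for all Lipschitz constants. Under the same hypothesis, no finite exponent works for all Lipschitz constants when the common noise is continuous. The upper bounds extend, with one more logarithm in the exponent, to Lipschitz piecewise analytic kernels $\phi(u-v)$ with rational breakpoints. They also hold for $N$ agents once $N$ exceeds a polynomial in $1/\varepsilon$.

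## 1 INTRODUCTION

Consider a large cooperative population in which each agent has a fixed label $u\in[0,1]$, such as a position along a road. In a graphon model, agent $u$ is affected by the others through the field

$$J(u)=\int w(u,v)\,g(v,x,a)\,\nu(\mathrm dv,\mathrm dx,\mathrm da),$$

where $\nu$ is the current label–state–action law. The usual solution method is dynamic programming in time, whose state is the label–state law. For identical agents with finitely many states, that law is a point of a simplex, and an $\varepsilon$-net has polynomial size. With a continuum of labels, the net has exponential size even for two individual states. Anonymous (2026) proves convergence of Q-learning on such nets and reports that their resolution is the main obstacle in practice. We ask whether this exponential cost belongs to the problem or to the method.

A dynamic program must remember what crosses the cut between the processed and unprocessed parts of a problem. A cut in time is crossed by the whole population law. Now cut the label interval at a point $c$, and take the kernel $w(u,v)=e^{-|u-v|}$ from the congestion benchmark of Anonymous (2026). For $v\le c\le u$,

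$$e^{-|u-v|}=e^{-(u-c)}\,e^{-(c-v)}.$$

The agents on the left therefore affect those on the right through one number for each history of the common noise. Discounting limits the number of histories that matter. We develop this observation into an algorithm and prove matching conditional lower bounds.

**Contributions.** We work with Lipschitz graphon models and a single-agent simulator (Assumptions 1–2). Our algorithm, the *label sweep*, has a running time governed by the entropy of the fields crossing one label cut (Theorem 6). The table gives the results for the exponential kernel. Its last column assumes the randomised Exponential Time Hypothesis (ETH) and is proved in Theorem 10.

| Common noise | Label sweep | Impossible under ETH |
|---|---|---|
| None | $\exp(O(\log^2(1/\varepsilon)))$ | $\exp(o(\log^2(1/\varepsilon)))$ |
| Finite-valued, non-trivial | $\exp(O(\varepsilon^{-\kappa}\log(1/\varepsilon)))$ | $\exp(O(\varepsilon^{-\theta}))$ with one $\theta<\kappa$ for all Lipschitz constants |
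| Uniform on $[0,1]$ | Not covered | $\exp(O(\varepsilon^{-\theta}))$ with one $\theta<\infty$ for all Lipschitz constants |

For discount $\beta$ and $Q$ equally likely noise values, $\kappa=\log Q/\log(1/\beta)$. The exponent does not depend on the Lipschitz constants or on the dimensions of the state and action spaces. The same algorithm approximately minimises exploitability in the corresponding game (Corollary 7). It also gives near-optimal controls for all sufficiently large finite populations (Corollary 8). Finally, we prove unconditionally that a policy table valid at every initial law can need exponential size without common noise, however its nets are chosen (Proposition 9).

**Related literature.** The label–state formulation is due to Lacker and Soret (2023). Mekkaoui and Pham (2026) establish dynamic programming and finite-population limits with common noise, extending Motte and Pham (2022), whose open-loop coupling we adapt. Net-based learning was analysed for exchangeable agents by Gu et al. (2021) and Carmona et al. (2023), and for continuous labels by Anonymous (2026), our starting point.

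Other approaches use label blocks (Hu et al., 2023), neural operators (Mekkaoui et al., 2026), or linear–quadratic structure (De Crescenzo et al., 2026). Anand et al. (2026) obtain polynomial sample bounds for a per-agent Q-function on neighbourhood histograms, a different object from the planner's optimum studied here. For graphon games, Cui and Koeppl (2022) and Zhang et al. (2023) prove convergence under regularisation or monotonicity conditions. Yardim et al. (2024) prove PPAD-hardness for mean-field games with a growing state space. They also use expanding population dynamics as an amplifier, as we do. We know of no earlier quasi-polynomial algorithm for global optimisation of Lipschitz graphon control with the exponential kernel.

Several ingredients are classical. Kac (1959) used the factorisation of the exponential kernel to build a transfer operator. Dynamic programming over an interaction structure appears in Bertelè and Brioschi (1972) and Kearns et al. (2001), and over low-rank cuts in Cunningham and Geelen (2007). Our scenario tree is of the type introduced by Tunstall (1967), with discounted probabilities as in Buşoniu and Munos (2012). The noiseless lower bound packs constraints into digits, in the manner of Pătraşcu and Williams (2010).

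## 2 PROBLEM FORMULATION

### 2.1 MEAN-FIELD CONTROL

Let $I=[0,1]$. Each of $(\mathcal X,d)$ and $(A,d_A)$ is either a finite metric space of diameter at most one or a unit cube with the maximum norm. For vectors, $|\cdot|$ denotes the maximum norm.

Let $(U,X_0)$ have law $\mu\in\mathcal P(I\times\mathcal X)$, with arbitrary label marginal. The idiosyncratic noises $(\zeta_t)_{t\ge1}$, common noises $(e_t)_{t\ge1}$ and uniform randomisers $(Z_t)_{t\ge0}$ are i.i.d. sequences, independent of each other and of $(U,X_0)$. Except in Theorem 10(iii), $e_t$ takes values in a finite set $E^0$, with known probabilities $p_e>0$. Absence of common noise means $|E^0|=1$. Write $\omega_t=e_1\cdots e_t$.

A control $\alpha$ chooses $\alpha_t\in A$ as a Borel function of $(U,X_0,Z_{\le t},\zeta_{\le t},\omega_t)$. The field and dynamics are

$$J_t(u)=\mathbb E\big[w(u,U)\,g(U,X_t,\alpha_t)\mid\omega_t\big]\in[-1,1]^k,$$
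$$X_{t+1}=F\big(U,X_t,\alpha_t,J_t(U),\zeta_{t+1},e_{t+1}\big).\tag{1}$$

For $\beta\in(0,1)$, set

$$V^\alpha(\mu)=\mathbb E\sum_{t\ge0}\beta^tf\big(U,X_t,\alpha_t,J_t(U)\big),\qquad V^\star(\mu)=\sup_\alpha V^\alpha(\mu).$$

**Assumption 1.** The scalar functions $w,f$ and the $\mathbb R^k$-valued function $g$ are bounded by one and are $L$-Lipschitz for the sum metric, where $L\ge1$. The map $F$ is Borel and, for every $e$,

$$\mathbb E\,d\big(F(u,x,a,j,\zeta,e),F(u',x',a',j',\zeta,e)\big)\le L\big(|u-u'|+d(x,x')+d_A(a,a')+|j-j'|\big).$$

After rescaling its reward, the congestion benchmark of Anonymous (2026) has this form with $k=1$. Our upper bounds apply to it when its continuous common noise is removed or replaced by a finite-valued one.

### 2.2 FINITE-POPULATION MARL

The $N$-agent system has deterministic labels and initial states $(U^h,X_0^h)_{h\le N}$, with independent idiosyncratic noises and randomisers. The conditional expectation in (1) is replaced by the average over agents, and the rewards are averaged too. A joint control may use all initial data and all noises and randomisers up to the current time. We denote its return by $V_N^\alpha$ and the supremum by $V_N$.

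### 2.3 MODEL OF COMPUTATION

**Assumption 2 (Single-agent simulator).** The algorithm can sample $\mu$, sample $F(u,x,a,j,\zeta,e)$ at chosen rational arguments, and evaluate $f,g,w$. Real outputs are supplied to a requested number of binary digits.

This access differs from the population-level oracle of Anonymous (2026). Time is counted in Turing-machine steps, and a call costs the length of its input and output. The numbers $\beta$ and $p_e$ are rational, and $0<\varepsilon\le1/2$. Constants may depend on $(\beta,p,L,k,\mathcal X,A,w)$, but not on $(F,f,g,\mu,\varepsilon,N)$.

## 3 CUT ENTROPY AND SCENARIO TREES

A *sweep order* is a map $\ell:I\to[0,1]$ whose values at rational points can be compared in polynomial time. The default is $\ell(u)=u$.

**Definition 3 (Cut entropy).** The cut at $c$ has sides $\{\ell\le c\}$ and $\{\ell\ge c\}$. A *crossing field* is a function $u\mapsto\sum_hy_hw(u,v_h)$ on one side, where the finitely many $v_h$ lie on the other side and $\sum_h|y_h|\le1$. Let $H_w(\eta)$ be the logarithm of the largest number of crossing fields, for one cut and one direction, whose pairwise uniform distances exceed $\eta$.

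**Proposition 4 (Kernels with small cut entropy).** *Let $|w|\le1$ and $\eta\le1/2$.*

*(i) If $w(u,v)=e^{-c|u-v|}$, or $w$ is a polynomial in $u,v,|u-v|$, or $w$ has finite rank, then $H_w(\eta)=O(\log(1/\eta))$.*

*(ii) Suppose that $w(u,v)=\phi(u-v)$, and that $[-1,1]$ splits into finitely many closed intervals with rational endpoints, on each of which $\phi$ is real analytic. Then $H_w(\eta)=O(\log^2(1/\eta))$ for a suitable sweep order.*

Part (i) includes $\min\{u,v\}$ and $1-\max\{u,v\}$. Part (ii) includes Gaussian kernels and tent kernels of rational range.

For a word $\omega=e_1\cdots e_t$, let $\rho(\omega)=\beta^tp_{e_1}\cdots p_{e_t}$. Define $s\in[0,1)$ and $\kappa$ by

$$\sum_{e\in E^0}(\beta p_e)^s=1,\qquad\kappa=\frac{s}{1-s}.\tag{2}$$

The root exists and is unique because the sum decreases strictly from $|E^0|$ to $\beta$ on $[0,1]$. Equivalently, $\kappa\log(1/\beta)$ is the Rényi entropy of $p$ of order $s$. Set

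$$M_\varepsilon=\begin{cases}\log(1/\varepsilon),&|E^0|=1,\\ \varepsilon^{-\kappa},&|E^0|\ge2.\end{cases}$$

**Lemma 5 (Scenario tree).** *One can construct a prefix-closed set $\mathcal T$ of $O(M_\varepsilon)$ words, of depth $T=O(\log(1/\varepsilon))$, with $\sum_{\omega\notin\mathcal T}\rho(\omega)\le\varepsilon/8$.*

Both results are proved in Appendix A.

## 4 THE LABEL SWEEP

**Discretisation.** Take $\mathcal T$ from Lemma 5 and the constant $K$ from Lemma 12. Let $\delta$ be the largest power of two with $K^{T+1}\delta\le\varepsilon/8$. Put $n=1/\delta$ and $\eta=\delta^2$. Both $n$ and $1/\eta$ are polynomial in $1/\varepsilon$.

Split $I$ into $n$ equal cells $I_i$ with midpoints $u_i$, numbered so that $\ell(u_1)\le\dots\le\ell(u_n)$. Let $\Pi$ denote truncation to the $\delta$-grid on a cube, and the identity on a finite space. Its ranges are $\hat{\mathcal X}$ and $\hat A$. Let $\mathcal J=(\delta\mathbb Z\cap[-1,1])^k$. On these grids, define

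$$\mu_i(x)=\mathbb P(U\in I_i,\ \Pi X_0=x),\qquad P_i(x'\mid x,a,j,e)=\mathbb P\big(\Pi F(u_i,x,a,j,\zeta,e)=x'\big).$$

Estimate them by empirical frequencies $\tilde\mu_i$ and $\tilde P_i$. Let $\mathcal E$ be the event that the whole vector $(\tilde\mu_i)_i$ and every row of every $\tilde P_i$ have $\ell^1$ error at most $\delta$. By Hoeffding's inequality and a union bound, polynomially many samples give $\mathbb P(\mathcal E)\ge2/3$.

Also take rational approximations $\tilde f,\tilde g$ within $\delta$ of $f,g$, and $W_{il}$ within $\eta/4$ of $w(u_i,u_l)$, all bounded by one.

**Plans.** Given a guessed field $j_i\in\mathcal J^{\mathcal T}$ for cell $i$, let $\mathcal Q_i(j_i)$ be the polytope of nonnegative arrays $q_i=(q_{i,\omega}(x,a))_{\omega\in\mathcal T}$ satisfying

$$\sum_aq_{i,\emptyset}(x,a)=\tilde\mu_i(x),$$
$$\sum_{a'}q_{i,\omega e}(x',a')=\sum_{x,a}q_{i,\omega}(x,a)\,\tilde P_i(x'\mid x,a,j_{i,\omega},e)\qquad(\omega e\in\mathcal T).\tag{3}$$

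The output and reward of the cell are

$$Y_{i,\omega}(q_i)=\sum_{x,a}q_{i,\omega}(x,a)\,\tilde g(u_i,x,a),$$
$$r_i(q_i,j_i)=\sum_{\omega\in\mathcal T}\rho(\omega)\sum_{x,a}q_{i,\omega}(x,a)\,\tilde f(u_i,x,a,j_{i,\omega}).$$

A *plan* is a family $(j_i,q_i)_{i\le n}$ with $q_i\in\mathcal Q_i(j_i)$. Its *score* is $\sum_ir_i(q_i,j_i)$. Its *defect* is

$$\max_i\Big|j_i-\sum_lW_{il}Y_l(q_l)\Big|,$$

which measures the disagreement between the guessed and the generated fields. Only the defect couples different cells.

**Messages.** Put $\tilde\lambda_i=\sum_x\tilde\mu_i(x)$ and $\mathcal Y_i=\eta\mathbb Z\cap[-\tilde\lambda_i,\tilde\lambda_i]$. We build a dictionary $\mathcal D_i^+$ of vectors indexed by the cells $l>i$, and a dictionary $\mathcal D_i^-$ of vectors indexed by the cells $l\le i$.

Start from $\mathcal D_0^+=\{0\}$ and $\mathcal D_n^-=\{0\}$. Let $\mathcal D_i^+$ and $\mathcal D_{i-1}^-$ be maximal subsets, with pairwise distances exceeding $\eta$, of

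$$\{(m(l)+W_{li}y)_{l>i}:m\in\mathcal D_{i-1}^+,\ y\in\mathcal Y_i\}\quad\text{and}\quad\{(m(l)+W_{li}y)_{l<i}:m\in\mathcal D_i^-,\ y\in\mathcal Y_i\},$$

respectively. Let $N_i^\pm(m,y)$ be a fixed dictionary element within $\eta$ of the displayed vector. One message is kept for each coordinate in $\mathcal C=\mathcal T\times\{1,\dots,k\}$, and $N_i^\pm$ acts coordinatewise.

**Algorithm 1** Label sweep

1. Estimate the discrete model and build the dictionaries greedily.
2. Form a layered graph whose layer $i\in\{0,\dots,n\}$ is $(\mathcal D_i^+)^{\mathcal C}\times(\mathcal D_i^-)^{\mathcal C}$.
3. For each $i\ge1$, $m^+\in(\mathcal D_{i-1}^+)^{\mathcal C}$, $m^-\in(\mathcal D_i^-)^{\mathcal C}$ and $y\in\mathcal Y_i^{\mathcal C}$, add an edge from $(m^+,N_i^-(m^-,y))$ to $(N_i^+(m^+,y),m^-)$.
4. Put $\hat J_i=m^+(i)+W_{ii}y+m^-(i)$. Give the edge the weight
$$\max\big\{r_i(q_i,j_i):\ j_i\in\mathcal J^{\mathcal T},\ |j_i-\hat J_i|\le3\delta,\ q_i\in\mathcal Q_i(j_i),\ |Y_i(q_i)-y|\le\eta\big\}.$$
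Delete the edge if this set is empty.
5. Find a maximum-weight path from layer $0$ to layer $n$. Return its weight $v$ and the plan formed by its maximisers.

**Executing a plan.** Let $\pi_{i,\omega}(\cdot\mid x)$ be the conditional action law of $q_{i,\omega}$, chosen arbitrarily where the state has no mass. An agent in cell $i$ keeps a *shadow state*

$$\hat X_0=\Pi X_0,\qquad\hat X_{t+1}=\Pi F(u_i,\hat X_t,\hat\alpha_t,j_{i,\omega_t},\zeta_{t+1},e_{t+1}),\tag{4}$$

where $\hat\alpha_t$ is drawn from $\pi_{i,\omega_t}(\cdot\mid\hat X_t)$ using $Z_t$. If $\mathcal X$ is a cube, the agent plays $\alpha_t=\hat\alpha_t$. If $\mathcal X$ is finite, it draws $\alpha_t$ from $\pi_{i,\omega_t}(\cdot\mid X_t)$ using $Z_t$, and the shadow is needed only in the analysis. Once $\omega_t$ leaves $\mathcal T$, it plays a fixed action.

**Theorem 6 (Global optimality and running time).** *Suppose that Assumptions 1–2 hold and that the common noise is finite-valued. Algorithm 1 makes at most $\varepsilon^{-C}$ simulator calls and runs in time*

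$$\exp\Big(C\,M_\varepsilon\big[H_w(\varepsilon^C)+\log(1/\varepsilon)\big]\Big).\tag{5}$$

*On $\mathcal E$, and hence with probability at least $2/3$, its output satisfies*

$$|v-V^\star(\mu)|\le\varepsilon,\qquad V^\alpha(\mu)\ge V^\star(\mu)-\varepsilon.$$

*For the kernels of Proposition 4(i), the time is $\exp(O(\log^2(1/\varepsilon)))$ without common noise, and $\exp(O(\varepsilon^{-\kappa}\log(1/\varepsilon)))$ otherwise. For those of Proposition 4(ii), each exponent gains a factor $\log(1/\varepsilon)$.*

The *exploitability* of $\alpha$ is the supremum of the returns attainable when the field generated by $\alpha$ is held fixed, minus $V^\alpha(\mu)$. It vanishes exactly at mean-field equilibria.

**Corollary 7 (Equilibria).** *Under the assumptions of Theorem 6, and with the same form of time bound and the same success probability, one can compute a control whose exploitability is within $\varepsilon$ of the infimum. It is an $\varepsilon$-equilibrium whenever an equilibrium exists.*

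The proofs are in Appendices B–C.

## 5 TRANSFER TO FINITE-POPULATION MARL

The label marginal of $\mu$ is arbitrary, so Algorithm 1 can be run on an empirical law.

**Corollary 8 (Finite-$N$ optimality).** *Under the assumptions of Theorem 6, there is a constant $C$ with the following property. For any $N\ge\varepsilon^{-C}$ and any labels and initial states, run Algorithm 1 with $\mu=N^{-1}\sum_h\delta_{(U^h,X_0^h)}$, and let every agent execute the returned plan. On $\mathcal E$,*

$$|v-V_N|\le\varepsilon,\qquad V_N^\alpha\ge V_N-\varepsilon.$$

The comparator is the fully centralised optimum. When $\mathcal X$ is finite, each agent uses only its label, its own state and the common-noise history. The proof is in Appendix C.

## 6 LOWER BOUNDS

A *tabular feedback* assigns to each population law one of finitely many kernels $I\times\mathcal X\to\mathcal P(A)$. The greedy policy of finite-net Q-learning is of this kind. The number of kernels it uses is at most the size of either net.

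**Proposition 9 (Tables are exponentially large).** *There is a model satisfying Assumption 1, with $w(u,v)=e^{-|u-v|}$, two states, two actions and no common noise, with the following property. Any tabular feedback that is $\varepsilon$-optimal from every law with uniform labels uses $\exp(\Omega(\varepsilon^{-1/2}))$ kernels.*

In that model, Algorithm 1 computes an $\varepsilon$-optimal control from any requested law in quasi-polynomial time.

For lower bounds on arbitrary algorithms, we use randomised ETH in the following form: no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. This follows from the usual form by the sparsification lemma (Impagliazzo et al., 2001).

**Theorem 10 (Optimality of the label sweep).** *Assume randomised ETH. Fix $\beta$ and a Lipschitz kernel $w:I^2\to(0,1]$ computable in polynomial time, such as $1$ or $e^{-|u-v|}$. There is a constant $c_w$, depending only on $w$, for which the following holds. Let $L\ge2c_w$ and*

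$$\gamma_L=\frac{\log(1/\beta)}{\log\lfloor L/c_w\rfloor}.$$

*Consider an algorithm that estimates $V^\star(\mu)$ within $\varepsilon$, with probability at least $2/3$, for all models satisfying Assumptions 1–2 with $k=5$, $|\mathcal X|=128$, $|A|=2$ and discrete metrics.*

*(i) Without common noise, it cannot run in time $\exp(o(\log^2(1/\varepsilon)))$.*

*(ii) For any fixed finite noise law with $|E^0|\ge2$, it cannot run in time $\exp(O(\varepsilon^{-\theta}))$ if $\theta<(1/\kappa+2\gamma_L)^{-1}$.*

*(iii) For common noise uniform on $[0,1]$, it cannot run in time $\exp(O(\varepsilon^{-\theta}))$ if $\theta<1/(2\gamma_L)$.*

The proofs are in Appendix D. Since $\gamma_L\to0$ as $L\to\infty$, Theorems 6 and 10 show, under ETH, that $\kappa$ is exactly the infimum of the exponents valid for all Lipschitz constants with the exponential kernel. This holds for every rational discount and every non-trivial finite noise law with rational probabilities.

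**Remark 11 (Some condition on the kernel is needed).** Suppose that $w$ is part of the input. Define

$$\psi_i(u)=\big(1-2n|u-(i-\tfrac12)/n|\big)_+,\qquad1\le i\le n.\tag{6}$$

For a graph on $n$ vertices with $m$ edges, take the 1-Lipschitz kernel $w(u,v)=(2n)^{-1}\sum_{i<l,\ i\sim l}\psi_i(u)\psi_l(v)$. Use uniform labels, one state, $A=\{-1,1\}$, $g=a$ and $f=-aj$. By multilinearity, $(1-\beta)(2n)^3V^\star=2\,\mathrm{MaxCut}-m$. Thus ETH rules out quasi-polynomial time for arbitrary Lipschitz kernels, even without common noise.

## 7 CONCLUSION AND LIMITATIONS

For Lipschitz models with the exponential kernel and no common noise, policy tables can be exponentially large, yet global optimisation takes quasi-polynomial time. Under ETH, any non-trivial finite common noise restores a cost exponential in a power of $1/\varepsilon$. The best power valid for all Lipschitz constants is given by (2).

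These results are asymptotic in $\varepsilon$. The constants grow with $L$, the dimensions and the effective horizon, and we make no claim of practical speed. The upper bounds require a single-agent simulator and finite-valued common noise, and they are useful only when the cut entropy is small. With continuous states, execution uses the map $F$ and the agent's own noise. For a fixed Lipschitz constant, a gap remains between the exponents $(1/\kappa+2\gamma_L)^{-1}$ and $\kappa$.

## A CUT ENTROPY AND TREE ESTIMATES

*Proof of Proposition 4.* Suppose that across every cut, in each direction, $w$ is uniformly within $\eta/4$ of a sum of $r$ products $a_l(u)b_l(v)$. Each crossing field is then within $\eta/4$ of a function of norm at most $2$ in the span of the $a_l$. Fields more than $\eta$ apart have approximants more than $\eta/2$ apart. Comparing volumes in dimension at most $r$ gives

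$$H_w(\eta)\le r\log(1+8/\eta).$$

For (i), take $\ell(u)=u$. The sign of $u-v$ is fixed across a cut, so each listed kernel has bounded rank there.

For (ii), choose an integer $b$ such that all breakpoints lie in $b^{-1}\mathbb Z$, and set $\ell(u)=bu-\lfloor bu\rfloor$. Put $h=\lfloor bu\rfloor-\lfloor bv\rfloor$. Then $b(u-v)\in[h,h+1]$ if $\ell(u)\ge\ell(v)$, and $b(u-v)\in[h-1,h]$ if $\ell(u)\le\ell(v)$. Across a cut, the two integer parts therefore determine an analytic piece containing $u-v$.

By Bernstein's theorem on polynomial approximation of analytic functions, each piece is within $\eta/4$ of a polynomial of degree $D=O(\log(1/\eta))$. As a function of $u$, the resulting approximation of $w$ lies in the span of $u^l\mathbf 1\{\lfloor bu\rfloor=a\}$, with $0\le l\le D$ and $0\le a\le b$. Hence $r\le(b+1)(D+1)$. □

*Proof of Lemma 5.* For $0<\tau<1$, let $\mathcal T_\tau=\{\omega:\rho(\omega)>\tau\}$. Let $\partial\mathcal T_\tau$ consist of the children of its words that lie outside it. Every infinite word has exactly one prefix in $\partial\mathcal T_\tau$. Since $((\beta p_e)^s)_e$ is a probability vector,

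$$\sum_{\omega\in\partial\mathcal T_\tau}\rho(\omega)^s=1,\qquad\beta p_{\min}\tau<\rho(\omega)\le\tau\quad(\omega\in\partial\mathcal T_\tau).$$

It follows that

$$\tau^{-s}\le|\partial\mathcal T_\tau|\le(\beta p_{\min}\tau)^{-s},\qquad\sum_{\omega\notin\mathcal T_\tau}\rho(\omega)=\frac1{1-\beta}\sum_{\omega\in\partial\mathcal T_\tau}\rho(\omega)\le\frac{\tau^{1-s}}{1-\beta}.\tag{7}$$

Choose a rational $\tau\asymp\varepsilon^{1/(1-s)}$ that makes the last expression at most $\varepsilon/8$. The depth satisfies $\beta^T>\tau$, so $T=O(\log(1/\varepsilon))$. If $|E^0|=1$, then $|\mathcal T_\tau|=T+1$. Otherwise every word has at least two children, so $|\mathcal T_\tau|\le|\partial\mathcal T_\tau|=O(\varepsilon^{-\kappa})$. □

## B PLANS AND CONTROLS

Fix the estimated model and assume that $\mathcal E$ holds. We treat the mean-field and finite systems together. In the finite case, $\mu$ is the empirical initial law and

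$$N\ge n|\hat{\mathcal X}||\hat A|/\delta^2.\tag{8}$$

For a word $\omega$ of length $t$, let $\langle\cdot\rangle_\omega$ denote the population average at $\omega$. In the mean-field model, this is the expectation given $\omega_t=\omega$. In the finite system, it is the average over agents when the common noise is set to $\omega$, using the same idiosyncratic noises and randomisers for all words. It is then random. In both cases the return equals $\sum_\omega\rho(\omega)\,\mathbb E\langle f\rangle_\omega$.

In the finite system we allow random plans, whose entries at depth $t$ depend on the idiosyncratic noises and randomisers up to time $t$.

Given a plan and any $\hat A$-valued control $\hat\alpha$, define shadow states by (4), and set

$$\bar q_{i,\omega}(x,a)=\big\langle\mathbf 1\{U\in I_i,\ \hat X_t=x,\ \hat\alpha_t=a\}\big\rangle_\omega.$$

If $\mathcal X$ is finite with at least two points, let $c_0$ be the reciprocal of its least positive distance. Otherwise let $c_0=0$.

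**Lemma 12 (Shadowing).** *There is $K=K(L,c_0,\beta)\ge2$ with the following property. Suppose that a plan has defect at most $5\delta$ and that, on $\mathcal T$,*

$$d_A(\alpha_t,\hat\alpha_t)\le\delta+c_0\,d(X_t,\hat X_t),\qquad\mathbb E\sum_i\|q_{i,\omega}-\bar q_{i,\omega}\|_1\le2(|\omega|+1)\delta.\tag{9}$$

*Then the return of $\alpha$ differs from the expected score by at most $\varepsilon/8+K^{T+1}\delta$.*

*Proof.* Write $i(U)$ for the cell containing $U$. With maxima over $\omega\in\mathcal T$ of length $t$, define

$$D_t=\max_\omega\mathbb E\langle d(X_t,\hat X_t)\rangle_\omega,$$
$$B_t=\max_\omega\mathbb E\big\langle|U-u_{i(U)}|+d(X_t,\hat X_t)+d_A(\alpha_t,\hat\alpha_t)\big\rangle_\omega,$$
$$G_t=\max_\omega\mathbb E\max_i\sup_{u\in I_i}\big|\langle w(u,U)g(U,X_t,\alpha_t)\rangle_\omega-j_{i,\omega}\big|.$$

We have $D_0\le\delta$ and $B_t\le2\delta+(1+c_0)D_t$.

To bound $G_t$, make three replacements, each uniform in $i$ and $u\in I_i$. Replacing $w(u,U)$ by $W_{i,i(U)}$ costs at most $(L+1)\delta$. Replacing $g(U,X_t,\alpha_t)$ by $\tilde g(u_{i(U)},\hat X_t,\hat\alpha_t)$ costs at most $LB_t+\delta$ in expectation. Replacing $\bar q$ by $q$ costs at most $2(t+1)\delta$ in expectation. The result is $\sum_lW_{il}Y_{l,\omega}(q_l)$, which is within $5\delta$ of $j_{i,\omega}$. Hence

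$$G_t\le LB_t+(L+2t+9)\delta.$$

The true and shadow transitions use the same fresh noise, which is independent of their other arguments. Assumption 1 and the projection error give

$$D_{t+1}\le L(B_t+G_t)+\delta.\tag{10}$$

These linear recursions imply $B_t+G_t\le K_1^{t+1}\delta$ for some $K_1=K_1(L,c_0)$.

The same replacements bound the expected reward error at $\omega\in\mathcal T$ by $L(B_t+G_t)+(2t+3)\delta$. The weights $\rho(\omega)$ sum to $1/(1-\beta)$, and words outside $\mathcal T$ contribute at most $\varepsilon/8$. Enlarging $K_1$ gives $K$. □

**Lemma 13 (Plans and controls are interchangeable).** *In either system, the following hold.*

*(a) Executing a deterministic plan of defect at most $5\delta$ gives a return within $\varepsilon/4$ of its score.*

*(b) For every control, there is a plan of defect at most $\delta$ whose expected score is within $\varepsilon/4$ of the control's return. The plan is deterministic in the mean-field case.*

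*Proof.* By Lemma 12 and the choice of $\delta$, it suffices to verify (9). We use a standard consequence of Cauchy–Schwarz: the empirical law of $N$ independent variables on $R$ points has expected $\ell^1$ distance at most $\sqrt{R/N}$ from its mean. By (8), this is at most $\delta$ for label cells, shadow states and grid actions.

(a) If $\mathcal X$ is a cube, then $\alpha_t=\hat\alpha_t$. If it is finite, the two actions agree whenever $X_t=\hat X_t$. This gives the first condition in (9).

The array $\mathbb E\bar q$ satisfies (3) with $(\mu_i,P_i)$ in place of their estimates, and has the same conditional action laws as $q$. Markov kernels do not increase $\ell^1$ distance. Induction therefore gives

$$\sum_i\|q_{i,\omega}-\mathbb E\bar q_{i,\omega}\|_1\le(|\omega|+1)\delta.$$

In the mean-field case, $\bar q$ is deterministic. In the finite system, the shadows along a fixed word are independent, because the guessed fields are deterministic. Sampling adds at most $\delta$, which proves the second condition.

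(b) Set $\hat\alpha_t=\Pi\alpha_t$, so the first condition holds. We construct the plan by induction on depth.

Suppose that $j$ and $q$ are defined at depths below $t$. Then (4) determines the shadows at time $t$, and hence $\bar q$ at depth $t$. Define the state marginals of $q$ at this depth by (3). Give $q$ the conditional action laws of $\bar q$, chosen arbitrarily where the state has no mass. Finally, let $j_{i,\omega}$ be a nearest point of $\mathcal J$ to $\sum_lW_{il}Y_{l,\omega}(q_l)\in[-1,1]^k$. The resulting plan has defect at most $\delta$, and its entries at depth $t$ use information up to time $t$ only.

Since the action laws agree, the $\ell^1$ distance between $q$ and $\bar q$ at a word equals the distance between their cell–state marginals. At the root it is at most $\delta$. Given the past, the next shadow state has law $P_i(\cdot\mid\hat X_t,\hat\alpha_t,j_{i,\omega},e)$, independently across agents in the finite system. Each step thus adds at most $\delta$ for estimation and, in expectation, at most $\delta$ for sampling. This proves the second condition. □

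## C PROOFS FOR THE LABEL SWEEP

**Lemma 14 (The longest path).** *On $\mathcal E$, Algorithm 1 returns a plan of defect at most $5\delta$ and score $v$. Every plan of defect at most $\delta$ has score at most $v$.*

*Proof.* Before edges are deleted, paths correspond bijectively to sequences $(y_1,\dots,y_n)$ through

$$m_0^+=0,\quad m_i^+=N_i^+(m_{i-1}^+,y_i),\qquad m_n^-=0,\quad m_{i-1}^-=N_i^-(m_i^-,y_i).$$

Each update adds one column contribution, discards one entry, and makes an error of at most $\eta$. The errors therefore accumulate additively:

$$\Big|m_i^+(l)-\sum_{h\le i}W_{lh}y_h\Big|\le i\eta\quad(l>i),\qquad\Big|m_i^-(l)-\sum_{h>i}W_{lh}y_h\Big|\le(n-i)\eta\quad(l\le i).$$

Recall that $n\eta=\delta$. If $|Y_h(q_h)-y_h|\le\eta$ for all $h$, then

$$\Big|\hat J_i-\sum_hW_{ih}Y_h(q_h)\Big|\le2\delta\qquad\text{for all }i.\tag{11}$$

On a surviving path, the maximisers satisfy this hypothesis and also $|j_i-\hat J_i|\le3\delta$. They form a plan of defect at most $5\delta$ whose score is the path weight.

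Conversely, take a plan of defect at most $\delta$. Equations (3) preserve mass, so $|Y_i(q_i)|\le\tilde\lambda_i$. Round $Y_i(q_i)$ toward zero to obtain $y_i\in\mathcal Y_i^{\mathcal C}$. By (11), the corresponding path has $|j_i-\hat J_i|\le3\delta$. Thus $(j_i,q_i)$ is feasible on each of its edges, and the path weight is at least the score. Such a plan exists by Lemma 13(b), so at least one path survives. □

*Proof of Theorem 6 and Corollary 8.* By Lemmas 13(b) and 14, every control has return at most $v+\varepsilon/4$. For a random plan, Lemma 14 is applied to each realisation. By Lemma 13(a), the returned control has return at least $v-\varepsilon/4$. These statements hold in the mean-field model and in every finite system satisfying (8), whose right side is polynomial in $1/\varepsilon$. This proves the accuracy claims.

It remains to bound the time. By construction, each element of $\mathcal D_i^+$ is exactly of the form $(\sum_{h\le i}W_{lh}y_h)_{l>i}$, with $\sum_h|y_h|\le1$. It is within $\eta/4$ of the values of a crossing field for the cut at $\ell(u_i)$. Distinct dictionary elements therefore give crossing fields more than $\eta/2$ apart. The same argument applies in the other direction, so

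$$|\mathcal D_i^\pm|\le e^{H_w(\eta/2)}.$$

Greedy construction takes time polynomial in this bound and $1/\varepsilon$. Each layer has at most

$$\big[e^{2H_w(\eta/2)}(1+2/\eta)\big]^{k|\mathcal T|}$$

edges. On an edge there are at most $7^{k|\mathcal T|}$ choices of $j_i$. For each choice, the maximisation over $q_i$ is a rational linear program of size polynomial in $1/\varepsilon$. A longest path in a layered graph is found in time polynomial in the graph's size. Since $|\mathcal T|=O(M_\varepsilon)$ and $\eta/2\ge\varepsilon^C$, we obtain (5). The simulator is used only in the first step of the algorithm. □

*Proof of Corollary 7.* Let $r_i^*(j_i)=\max_{q'\in\mathcal Q_i(j_i)}r_i(q',j_i)$. Run the algorithm with $r_i-r_i^*$ in place of $r_i$. This costs one more linear program for each $j_i$.

Take a mean-field control $\alpha$ and a plan related as in either part of Lemma 13. The proof of Lemma 12 shows that the field of $\alpha$ is within $K_1^{t+1}\delta$ of $j$ at depth $t$. Hold both this field and $j$ fixed.

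Construction (b) of Lemma 13, without the step that chooses $j$, maps any deviating control to some $q'\in\prod_i\mathcal Q_i(j_i)$. Construction (a) maps any such $q'$ to a deviating control. In both directions (9) holds. Recursion (10) also holds, now with the given bound on $G_t$. After enlarging $K$, the best deviation value is therefore within $\varepsilon/4$ of $\sum_ir_i^*(j_i)$.

The modified score is consequently within $\varepsilon/2$ of minus the exploitability. Lemma 14 holds unchanged for this score. Applying the comparison once to an arbitrary control and once to the returned plan proves the claim. □

## D PROOFS OF THE LOWER BOUNDS

The letters $n$, $m$ and $D$ are reused locally in this appendix.

### D.1 Policy tables

*Proof of Proposition 9.* Let $\mathcal X=A=\{0,1\}$, $F=x$, $g=x-(1-x)a$ and $f=-|j|$. Consider laws for which $b(u)=\mathbb P(X_0=1\mid U=u)$ is either $0$ or $1/2$ on each of $n\ge8$ equal cells. Playing $a=2b(u)$ makes the field vanish, so each law has value zero.

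By the Varshamov–Gilbert bound, there are at least $2^{n/8}$ such profiles, any two of which differ on at least $n/8$ cells. Suppose that an $\varepsilon$-optimal feedback assigns one kernel to two of them, $b$ and $b'$. Let $a(u)$ be its probability of action $1$ at $(u,0)$.

Rewards are nonpositive, so both initial fields have $L^1$ norm at most $\varepsilon$. Their difference is

$$G(u)=\int_0^1e^{-|u-v|}h(v)\,\mathrm dv,\qquad h=(b-b')(1+a).$$

Thus $\|G\|_1\le2\varepsilon$, and $G-G''=2h$ almost everywhere.

Set $\varphi(u)=\operatorname{sign}(b(u)-b'(u))\sin^2(\pi nu)$. This function has a Lipschitz derivative, and both $\varphi$ and $\varphi'$ vanish at $0$ and $1$. Also $|\varphi-\varphi''|\le21n^2$ almost everywhere. Integrating by parts twice gives

$$42n^2\varepsilon\ge\int(\varphi-\varphi'')G=2\int\varphi h\ge2\cdot\frac n8\cdot\frac1{2n}\cdot\frac12=\frac1{16}.$$

This is impossible when $n^2<1/(672\varepsilon)$. For such $n$, all $2^{n/8}$ profiles need different kernels. □

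### D.2 A population that tests its first action

We first encode noise histories as numbers. Choose rational affine maps $\phi_e$, with slopes $c_e\in(0,1)$, that send $[0,1]$ onto pairwise disjoint subintervals of $(0,1]$. Let $c_*>0$ be the least distance between two of these intervals, or between one of them and $0$. Define *addresses* by $y_\emptyset=0$ and $y_{\omega e}=\phi_e(y_\omega)$. For $\omega=e_1\cdots e_t$ and any $\omega'\ne\omega$,

$$|y_\omega-y_{\omega'}|\ge c_*\,c_{e_1}\cdots c_{e_t}.\tag{12}$$

Indeed, after removing the longest common suffix, the two words end in different letters or exactly one is empty. Their addresses are then at least $c_*$ apart. Restoring the suffix multiplies this distance by its slopes.

A *test system* on $n$ variables consists of a finite set $S$ of nonempty words and, for each $\omega\in S$, a matrix $B^\omega\in[0,1]^{3\times n}$ and a 1-Lipschitz function $\Psi_\omega:\mathbb R^3\to[0,1]$. Choose a rational $\sigma\in(0,1/(2n)]$ such that $2\sigma$ is at most the right side of (12) for all $\omega\in S$. Put $\xi=\sigma/(2n)$.

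**Lemma 15 (Embedding tests).** *Let $w$ be as in Theorem 10. There is $c_w$ such that, for $L\ge2c_w$, every test system yields a model in the class of that theorem with the following properties.*

*(a) If some $z\in\{0,1\}^n$ has $\Psi_\omega(B^\omega z)=0$ for all $\omega\in S$, then $V^\star=0$.*

*(b) In every case,*

$$-V^\star\ge\tfrac12\beta^2\xi^{\gamma_L}\min_{z\in[0,1]^n}\sum_{\omega\in S}\rho(\omega)\Psi_\omega(B^\omega z).$$

*Proof.* **The model.** Let $\Lambda=\lfloor L/c_w\rfloor\ge2$ and $w_0=\min w>0$. Take $A=\{0,1\}$ and $\mathcal X=\{\mathsf r,*,0,1\}\times\{0,1\}^5$. A state is a tag followed by five bits. The function $g$ returns the five bits, and $f$ is minus the fifth bit.

Initially all bits are zero. Half the population are *register agents*, with label $0$ and permanent tag $\mathsf r$. The other half are *memory agents*, with uniform labels and tag $*$. A tag $*$ is replaced by the current action, and tags $0$ and $1$ never change. Thus a memory agent stores its first action, and no other action has any effect.

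An agent with label $u$ and field $j$ computes

$$Y=\frac{2j^1}{w(u,0)},\qquad R=\frac{2(j^2,j^3,j^4)}{w_0},\qquad\Gamma=\frac{2j^5}{w(u,0)}.$$

Let $\chi_\omega(y)=(1-|y-y_\omega|/\sigma)_+$ for $\omega\in S$, and let $\psi_i$ be as in (6). Under common noise $e$, the next bits are drawn by comparing independent uniform variables with the following probabilities, clipped to $[0,1]$. All unlisted bits are zero.

- Bit $1$ of a register agent has probability $\phi_e(Y)$.
- For $l=1,2,3$, bit $1+l$ of a memory agent with updated tag $z'$ has probability
$$z'\,\frac{w_0}{w(0,u)}\,\sigma\sum_{\omega\in S}\chi_\omega(\phi_e(Y))\sum_iB^\omega_{li}\psi_i(u).$$
- Bit $5$ of a register agent has probability
$$\Lambda\Gamma+\xi\sum_{\omega\in S}\chi_\omega(Y)\Psi_\omega(R/\xi).$$

**Lipschitz constant.** The tents $\chi_\omega$ have slope $1/\sigma$ and non-overlapping supports. The tents $\psi_i$ have slope $2n\le1/\sigma$ and non-overlapping supports. Hence $\sigma\sum_\omega\chi_\omega(y)\sum_iB^\omega_{li}\psi_i(u)$ is bounded by one and is 1-Lipschitz in each of $y$ and $u$. Likewise, $\xi\sum_\omega\chi_\omega(Y)\Psi_\omega(R/\xi)$ is 1-Lipschitz in each of $Y$ and $R$.

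The quantities $Y$, $R$, $\Gamma$ and $w_0/w(0,u)$ have Lipschitz constants in $(u,j)$ that depend only on $w$. For equal states and actions, the probability that two coupled transitions differ is at most the sum of the differences of the five probabilities. For unequal states or actions, the required bound is trivial. Assumption 1 therefore holds with constant $c_w\Lambda\le L$, for a suitable $c_w$ depending only on $w$.

**Value.** For a given control, define

$$z_i=2n\,\mathbb E[\psi_i(U)\alpha_0\mid\text{memory agent}]\in[0,1].$$

Every Boolean vector $z$ is attainable. By induction, every agent computes $Y=y_{\omega_t}$ at time $t$. By (12), $\chi_\omega(y_{\omega_t})=\mathbf 1\{\omega_t=\omega\}$ for $\omega\in S$.

If $\omega_t=\omega\in S$, register agents compute $R=\xi B^\omega z$. They also compute $\Gamma=\Gamma_t$, the fraction of register agents whose fifth bit is one. The mean reward is $-\Gamma_t/2$, and

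$$\Gamma_0=0,\qquad\Gamma_{t+1}=\min\big\{1,\ \Lambda\Gamma_t+\xi\,\mathbf 1\{\omega_t\in S\}\,\Psi_{\omega_t}(B^{\omega_t}z)\big\}.$$

This proves (a).

For (b), let $h=\lceil\log(1/\xi)/\log\Lambda\rceil$. If the noise begins with $\omega\in S$, then $\Gamma_{|\omega|+1+h}\ge\Psi_\omega(B^\omega z)$. Distinct words of equal length describe disjoint events, and words of unequal length give different times. The corresponding losses may therefore be added:

$$-V^\alpha\ge\tfrac12\beta^{h+1}\sum_{\omega\in S}\rho(\omega)\Psi_\omega(B^\omega z).$$

Finally, $\beta^{h+1}\ge\beta^2\xi^{\gamma_L}$. □

In the applications below, the tests have explicit rational descriptions. A simulator call can then be answered in expected time polynomial in the description size and the length of the call, by comparing random and computed digits one at a time. An algorithm for $V^\star$ thus yields an ordinary bounded-error algorithm with polynomial overhead.

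### D.3 Proof of Theorem 10(i)

Take a 3-CNF formula with $m$ clauses and put $b=\lceil\sqrt m\rceil$. After repeating clauses if needed, split the formula into $b$ groups of $b$ clauses. Each group involves at most $3b$ variables.

List the satisfying assignments of each group. If a list is empty, reject. Otherwise, pad every list by repetition to length $D=8^b$. Introduce $n=bD$ variables $z_{h,d}$, intended to indicate that group $h$ selects assignment $d\in\{1,\dots,D\}$.

**Selection tests.** For each group $h$, use the three linear forms

$$S_l=\sum_d(d/D)^lz_{h,d},\qquad l=0,1,2.$$

Let $\Psi$ be the distance to $\{(1,d/D,d^2/D^2):1\le d\le D\}$, capped at one.

Suppose that this test has value at most $\Delta<1$, with nearest index $d_h$. Writing $t=d_h/D$, we have

$$\sum_dz_{h,d}\,(d-d_h)^2/D^2=S_2-2tS_1+t^2S_0\le4\Delta.$$

The entries other than $d_h$ therefore sum to at most $4D^2\Delta$. Since $|S_0-1|\le\Delta$, the vector $z_{h,\cdot}$ is within $9D^2\Delta$ in $\ell^1$ of the unit vector at $d_h$.

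**Consistency tests.** For each Boolean variable, require its value in each group containing it to equal its value in the next such group. There are at most $3b^2$ equations. Split them into $b$ batches of at most $3b$ equations.

The value of a variable in group $h$ is represented by the sum of $z_{h,d}$ over assignments $d$ that make it true. Within a batch, multiply the $l$-th equation by $2^{-l}$. Let $P(z)$ and $P'(z)$ be the sums of the left and right sides. Their coefficients lie in $[0,1]$. Use the test $\min\{1,|P-P'|/2\}$.

If each $z_{h,\cdot}$ is a unit vector, then $P=P'$ when all equations in the batch hold, and $|P-P'|\ge1/D$ otherwise.

**The gap.** A satisfying assignment gives a Boolean $z$ at which all tests vanish.

Conversely, suppose that all tests are at most $\Delta=1/(12bD^3)$ at some $z\in[0,1]^n$. Replace each $z_{h,\cdot}$ by its nearby unit vector, obtaining $\hat z$. In each batch,

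$$|P(\hat z)-P'(\hat z)|\le2\Delta+9bD^2\Delta<1/D.$$

All equations hold, so the formula is satisfiable.

Place the $2b$ tests on the words of lengths $1,\dots,2b$, and take $\phi_e(y)=(1+y)/2$. We may choose $\sigma$ and $\xi$ of size $2^{-O(b)}$. Lemma 15 gives $V^\star=0$ for satisfiable formulas. For unsatisfiable formulas it gives

$$V^\star\le-\tfrac12\beta^{2b+2}\xi^{\gamma_L}\Delta\le-2^{-Cb}.$$

Accuracy $\varepsilon=2^{-Cb}/3$ distinguishes the two cases, and the instance is built in time $2^{O(b)}$. A running time of $\exp(o(\log^2(1/\varepsilon)))$ would therefore decide 3-SAT in time $2^{o(b^2)}=2^{o(m)}$. □

### D.4 Proof of Theorem 10(ii)–(iii)

We use the quasi-linear PCP theorem (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). It provides a constant $c_1>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $M\le m(\log m)^{O(1)}$ clauses. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least $c_1M$ output clauses.

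For (ii), choose $\iota>0$ such that

$$\theta\big(1/\kappa+(2+\iota)\gamma_L\big)<1.\tag{13}$$

Since $|E^0|\ge2$, each $(\beta p_e)^s$ lies in $(0,1)$. Choose rational slopes with

$$(\beta p_e)^{s(1+\iota)}\le c_e<(\beta p_e)^s.$$

They sum to less than one by (2), so the maps $\phi_e$ of Section D.2 exist.

Apply the PCP reduction. The output has $n\le3M$ variables, and we may assume $M\ge2$. Choose a rational $\tau\in[M^{-1/s}/2,M^{-1/s}]$. By (7), $\partial\mathcal T_\tau$ has at least $M$ and at most $O(M)$ words. Assign the clauses to distinct words of this set.

For a clause, let $B^\omega$ read the variables of its three literals. Give a positive literal the cost $1-z_i$ and a negative literal the cost $z_i$. Let $\Psi_\omega$ be the least of the three costs, clipped to $[0,1]$. A satisfying assignment makes every test vanish.

Suppose instead that the input is unsatisfiable. Round any $z\in[0,1]^n$ at $1/2$. At least $c_1M$ clauses are violated, and each has $\Psi_\omega(B^\omega z)\ge1/2$. Hence

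$$\sum_{\omega\in S}\rho(\omega)\Psi_\omega(B^\omega z)\ge\tfrac12c_1M\beta p_{\min}\tau=\Omega(M^{1-1/s})=\Omega(M^{-1/\kappa}).$$

For $\omega\in S$, the product of slopes in (12) is at least $\rho(\omega)^{s(1+\iota)}=\Omega(M^{-1-\iota})$. We may therefore take $\sigma=\Omega(M^{-1-\iota})$ and $\xi=\Omega(M^{-2-\iota})$. Lemma 15 separates the two cases by

$$\Omega\big(M^{-1/\kappa-(2+\iota)\gamma_L}\big).$$

Take $\varepsilon$ to be a sufficiently small constant multiple of this power of $M$. By (13), a running time of $\exp(O(\varepsilon^{-\theta}))$ is $\exp(O(M^{1-c}))$ for some $c>0$. The instance is built in polynomial time, so 3-SAT would be decided in time $2^{o(m)}$. This proves (ii).

For (iii), divide $[0,1]$ into $Q$ equal intervals, and let the model use only the interval containing the common noise. Only the initial action matters in Lemma 15, so observing the noise more finely does not change the value. The constant $c_w$ is independent of $Q$, whereas $\kappa=\log Q/\log(1/\beta)$ tends to infinity with $Q$. Given $\theta<1/(2\gamma_L)$, fix $Q$ so large that $\theta<(1/\kappa+2\gamma_L)^{-1}$, and apply (ii). □
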